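# Regression for a doubly truncated variable that is never observed: identifiability and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under double truncation, an individual with covariate $X$ and response $Y$ is sampled only if $Y$ falls in a random interval $[T,C]$ independent of $(X,Y)$. Pons (2007) estimates the regression of $Y$ on $X$ from the records $(X,Y,T,C)$. Here $Y$ is deleted from every record, and the truncation law is unknown. If $(T,C)$ has a positive density, the law of $(X,Y)$ remains identifiable whenever $X$ and $Y$ are dependent.

Exact minimax rates are obtained for a bounded response and independent limits that cover its range with positive probability, under bounds on the densities. For a $\beta$-Hölder regression function on $[0,1]^d$ with standard deviation at least $\Delta$, where $\Delta$ is below a fixed constant, the pointwise rate is
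$$n^{-\beta/(2\beta+d)}+\min\{1,\ n^{-1/2}\Delta^{-1}+n^{-1}\Delta^{-2-d/(2\beta)}\}.$$
For fixed $\Delta$, this is the rate with observed responses. For the conditional distribution function and its quantiles, the first term becomes $(n\log n)^{-\beta/(3\beta+d)}$, when that function is $\beta$-Hölder in $x$ and has a density in $y$ bounded above and below.

**AMS subject classifications:** 62G08, 62N01, 62C20.

**Keywords:** Identifiability, minimax rate, nonparametric regression, quantile, truncation.

## 1. Introduction

Let $X$ be an explanatory variable and $Y$ a real response, with regression function $m$, mean $\mu_Y$, distribution function $F$ and conditional distribution function $F(y;x)$. Write $\bar F=1-F$. The pair is sampled conditionally on $T\le Y\le C$, where the limits $(T,C)$ are independent of $(X,Y)$ and have an unknown law.

Pons [16, Section 5] takes $T$ and $C$ mutually independent and proposes closed-form kernel estimators. For a real covariate and two derivatives, the rates stated there for $m$, $F(y;x)$ and the conditional quantiles approach $n^{-2/5}$. Dependent limits are handled by the estimator of Efron and Petrosian [9] and by later methods for regression and densities [15, 8, 3]. All these estimators use the recorded value of $Y$.

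Suppose now that the sample is only $(X_i,T_i,C_i)_{i\le n}$. The response is then censored to its own truncation interval, and Turnbull's conditional likelihood [19] is identically one. Treating the records as interval outcomes gives only bounds on the regression in the sampled population [13]. The closest positive results concern left truncation and finite-dimensional parameters. Chan [6] estimates a log-linear model for the mean from the covariates of a length-biased and an unbiased sample. Huang and Qin [11] use a pairwise likelihood of the truncation times in an additive hazards model. I know of no earlier nonparametric identification or minimax result for the present design.

This paper determines which conclusions of [16] survive the deletion of $Y$. The only obstacle to identification is independence of $X$ and $Y$. With independent limits, what is then lost is one number, the odds multiplier that is lost under case-control sampling [16, Section 2]. The cost of estimating this number when $\operatorname{var}m(X)\ge\Delta^2$ is
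$$\rho_n(\Delta)=\min\Big\{1,\ \frac1{n^{1/2}\Delta}+\frac1{n\Delta^{2+d/(2\beta)}}\Big\}.$$

Under Condition 3.1, and for $\Delta$ below a fixed constant, the minimax risk is of order $\rho_n(\Delta)$ for $\mu_Y$ and $n^{-\beta/(2\beta+d)}+\rho_n(\Delta)$ for $m(x_0)$ (Theorem 4.1). For $d=1$ and $\beta=2$, there are four regimes.

| Size of $\Delta$ | Minimax risk for $m(x_0)$ |
|---|---|
| $\Delta\ge n^{-1/10}$ | $n^{-2/5}$, as with observed responses |
| $n^{-2/5}\le\Delta\le n^{-1/10}$ | $n^{-1/2}\Delta^{-1}$ |
| $n^{-4/9}\le\Delta\le n^{-2/5}$ | $n^{-1}\Delta^{-9/4}$ |
| $\Delta\le n^{-4/9}$ | $1$ |

Under the additional Condition 5.1, the conditional distribution function and quantiles lose a power of $n$ even for fixed $\Delta$ (Theorem 5.1). The upper bounds are proved for independent limits only, and the estimators use the constants that define the class, including $\Delta$.

## 2. Observation of the truncation interval alone

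Probabilities in the population are denoted $\Pr$. The symbols $P$ and $E$ refer to the sampled records, and $\alpha=\Pr(T\le Y\le C)$.

In this section, $X$ is arbitrary and $Y$ takes values in a given open interval $I$, possibly unbounded. In every model considered, $(T,C)$ is independent of $(X,Y)$ and has a positive density on $\{(t,c)\in I^2:t<c\}$. On this set,
$$P(X\in B,\,T\in dt,\,C\in dc)=\alpha^{-1}\Pr(X\in B,\ t<Y\le c)\,f_{T,C}(t,c)\,dt\,dc.\tag{2.1}$$

For $\eta>-1$, the map $M_\eta(p)=(1+\eta)p/(1+\eta p)$ multiplies the odds of $p$ by $1+\eta$. It is the case-control transformation, and it satisfies
$$M_\eta(p')-M_\eta(p)=\frac{(1+\eta)(p'-p)}{(1+\eta p)(1+\eta p')}.\tag{2.2}$$

**Theorem 2.1.**

*(a) If $X$ and $Y$ are dependent, the sampled law of $(X,T,C)$ determines the law of $(X,Y)$.*

*(b) Suppose that $X$ and $Y$ are independent, and consider only models in which $T$ and $C$ are independent. The laws of $(X,Y)$ compatible with the sampled law are exactly the products of $F_X$ and $M_\eta\circ F$, for $\eta>-1$.*

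*Proof.* (a) Choose $B$ and $t_1$ with $\Pr(X\in B,Y\le t_1)\ne\Pr(X\in B)F(t_1)$. For any measurable $B'$, define the curve
$$\Gamma(t)=\big(F(t),\ \Pr(X\in B,Y\le t),\ \Pr(X\in B',Y\le t)\big)\in\mathbb R^3.$$
Let $\tilde\Gamma$ be the same curve for a second model with the same sampled law. By (2.1), the vector product
$$\{\tilde\Gamma(c)-\tilde\Gamma(t)\}\times\{\Gamma(c)-\Gamma(t)\}$$
vanishes for almost every $t<c$. By right continuity and passage to the limit, it vanishes for all pairs, including the endpoints $t_0=\inf I$ and $t_2=\sup I$.

Both curves vanish at $t_0$, and the vectors $\Gamma(t_1),\Gamma(t_2)$ are linearly independent. The pairs $(t_0,t_i)$ give $\tilde\Gamma(t_i)=\lambda_i\Gamma(t_i)$ for $i=1,2$. The pair $(t_1,t_2)$ gives $\lambda_1=\lambda_2$, and the first coordinate gives $\lambda_2=1$.

For every $t$ and $i=0,1,2$, it follows that
$$\{\tilde\Gamma(t)-\Gamma(t)\}\times\{\Gamma(t)-\Gamma(t_i)\}=0.$$
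By subtraction, $\tilde\Gamma(t)-\Gamma(t)$ is parallel to both $\Gamma(t_1)$ and $\Gamma(t_2)$, so it is zero. Since $B'$ is arbitrary, (a) follows.

(b) By (a), $X$ and $Y$ are independent in every compatible model. The law of $X$ is therefore its sampled law. If $\tilde F$ is compatible, (2.1) gives positive functions $a,b$ such that
$$\tilde F(c)-\tilde F(t)=a(t)b(c)\{F(c)-F(t)\}$$
for almost every $t<c$. Thus $\{F=0\}$ and $\{\tilde F=0\}$ have the same interior, as do $\{F=1\}$ and $\{\tilde F=1\}$.

For $t<c$ strictly between these sets, and $t'<t$, $c'>c$, consider the cross-ratio
$$\frac{\{F(c)-F(t)\}\{F(c')-F(t')\}}{\{F(c')-F(t)\}\{F(c)-F(t')\}}.$$
The factors $a$ and $b$ cancel in it. By right continuity, it is therefore the same for $F$ and $\tilde F$ whenever the denominators are positive. As $t'\downarrow\inf I$ and $c'\uparrow\sup I$, it tends to $1-F(t)\bar F(c)/\{\bar F(t)F(c)\}$. Hence the odds of $F$ and $\tilde F$ are proportional, that is, $\tilde F=M_\eta\circ F$.

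Conversely, replace $F$ by $M_\eta\circ F$, multiply the laws of $T$ and $C$ by $1+\eta F$, and normalize them. By (2.2), the sampled law is unchanged. ∎

The use of non-collinearity in (a) is akin to the uniqueness of the weights in an averaging rule [4].

Both limits are needed. Suppose that $C=\infty$, and let $S$ be continuous, constant on each side of $I$, and strictly decreasing from $1$ to $1/2$ on $I$. Replacing $\bar F(y;x)$ by $\bar F(y;x)S(y)$, and $dF_T$ by a multiple of $dF_T/S$, preserves the sampled law of $(X,T)$. Under left truncation alone, no law of $(X,Y)$ is identifiable in this model.

## 3. Bias due to a change of the odds

From now on, $I=(0,1)$ and $X\in[0,1]^d$. Fix $\beta>0$, $L\ge4$ and $x_0\in(0,1)^d$. Let $\ell$ be the largest integer strictly below $\beta$. The norm $\|f\|_{C^\beta}$ is the maximum of the uniform norms of the derivatives of order at most $\ell$ and of the $(\beta-\ell)$-Hölder constants of those of order $\ell$.

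**Condition 3.1.**

- **C1.** $T$, $C$ and $(X,Y)$ are independent. The probabilities $\Pr(T\le0)$ and $\Pr(C\ge1)$ are at least $1/L$. On $(0,1)$, the laws of $T$ and $C$ have densities $f_T,f_C$ with values in $[1/L,L]$.
- **C2.** $X$ has a density with values in $[1/L,L]$, and $Y$ has a density $f_Y\le L$.
- **C3.** $\|m\|_{C^\beta}\le L$.
- **C4.** In the population, $\operatorname{var}m(X)\ge\Delta^2$.

Let $\mathcal P(\Delta)$ be this class. No smoothness is required of any density. For a real parameter $\vartheta$ and a class $\mathcal P$, let
$$R_n(\vartheta,\mathcal P)=\inf_{\hat\vartheta}\sup_{\mathcal P}E|\hat\vartheta-\vartheta|,$$
where $\hat\vartheta$ ranges over the functions of $n$ independent sampled records $(X_i,T_i,C_i)$.

The constants in $\lesssim$ and $\asymp$ depend only on $d,\beta,L$ and the fixed evaluation points. All statements are for $n\ge n_0$, with $n_0$ independent of $\Delta$.

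The lower bounds come from an explicit family close to the one in Theorem 2.1(b). Let $G_T$ and $G_C$ both have density $1/2$ on $(0,1)$, with the remaining mass at $0$ for $G_T$ and at $1$ for $G_C$. Take $0\le\eta\le1$ and a function $\gamma$ such that
$$\int\gamma=0,\qquad\|\gamma\|_{C^\beta}\le1/24,\qquad\int\gamma^2\ge\Delta^2.\tag{3.1}$$
Let $X$ be uniform, and put
$$F(y;x)=M_\eta(y)-6y(1-y)\gamma(x),\qquad dF_T\propto(1+\eta t)\,dG_T,\qquad dF_C\propto(1+\eta c)\,dG_C.\tag{3.2}$$
The conditional densities lie in $[1/4,9/4]$ and $m=\mu_Y+\gamma$, and the model belongs to $\mathcal P(\Delta)$. Moreover,
$$\frac12-\mu_Y=\int_0^1\frac{\eta y(1-y)}{1+\eta y}\,dy\ge\frac\eta{12}.\tag{3.3}$$

Let $P_0$ be the probability proportional to $(c-t)_+\,dx\,dG_T(t)\,dG_C(c)$. By (2.2) and $\int\gamma=0$, the sampled law has $P_0$-density
$$1+\gamma(x)S_\eta(t,c),\qquad S_\eta(t,c)=6(t+c-1)\frac{(1+\eta t)(1+\eta c)}{1+\eta}.\tag{3.4}$$
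Here $|S_\eta|\le12$ and $|S_\eta-S_0|\le6\eta$. Thus $\eta$ moves the whole regression function by an amount of order $\eta$, but changes the sampled density only by $O(\eta|\gamma|)$.

**Proposition 3.1.** *There is $\Delta_0\in(0,1)$ such that, for $0<\Delta\le\Delta_0$,*
$$R_n(\mu_Y,\mathcal P(\Delta))\gtrsim\rho_n(\Delta),\qquad R_n(m(x_0),\mathcal P(\Delta))\gtrsim n^{-\beta/(2\beta+d)}+\rho_n(\Delta).$$

*Proof.* The tool is Le Cam's bound combined with Pinsker's inequality. Suppose that a parameter equals $\vartheta_0$ under one prior and $\vartheta_1$ under another, and that the two mixture laws of the sample have Kullback divergence at most $1/2$. Then the minimax risk is at least $|\vartheta_1-\vartheta_0|/4$. The priors below use random signs as in [12], and two mixtures are compared cube by cube as in [17].

Fix a smooth $\varphi$ with compact support in $(0,1)^d$, such that $\int\varphi=0$ and $\int\varphi^2=1$. Divide $[0,1]^d$ into $J$ equal cubes, where $J^{1/d}=\lfloor(\kappa_1/\Delta)^{1/\beta}\rfloor$. Let $\varphi_j$ be $\varphi$ transported to cube $j$, except that $\varphi_j=0$ for a cube containing $x_0$. For signs $\epsilon_j$, put
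$$\gamma=2\Delta\sum_j\epsilon_j\varphi_j.$$
If $\kappa_1$ and then $\Delta_0$ are small enough, $J\ge2$ and (3.1) holds. Also $m(x_0)=\mu_Y$, whatever the signs. Set $a=12\sup|\gamma|$, so that $a\le1/2$ and $a\asymp\Delta$.

*The case $n\Delta^2\ge J$.* Fix the signs and compare $\eta$ with $0$. By (3.4), the divergence is at most $2n\eta^2a^2$. Take $\eta$ to be a small multiple of $n^{-1/2}\Delta^{-1}$, which is of order $\rho_n(\Delta)$ in this case, and apply (3.3).

*The case $n\Delta^2<J$.* Take independent uniform signs under both hypotheses. Each cube has sampled probability $1/J$, whatever the signs and $\eta$. Given the cubes in which the records fall, the groups of records in different cubes are independent.

A group of $N$ records in cube $j$ has, relative to $P_0$ conditioned on that cube, the density
$$\Lambda_\eta=\frac12\prod_{i\le N}(1+a_{\eta,i})+\frac12\prod_{i\le N}(1-a_{\eta,i}),\qquad a_{\eta,i}=2\Delta\varphi_j(X_i)S_\eta(T_i,C_i).$$
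Under the reference law, the $a_{\eta,i}$ are centered. They satisfy $|a_{\eta,i}|\le a$ and $|a_{\eta,i}-a_{0,i}|\le\eta a$.

Expand $\Lambda_\eta-\Lambda_0$ over the nonempty sets of indices of even size. The terms are orthogonal, and a term of size $s$ is bounded by $s\eta a^s$. The arithmetic-geometric mean inequality gives $\Lambda_0\ge(1-a^2)^{N/2}\ge(1+a^2)^{-N}$. The divergence of the group is therefore at most
$$\int\frac{(\Lambda_\eta-\Lambda_0)^2}{\Lambda_0}\le(1+a^2)^N\eta^2\sum_{s\ge2}\binom Ns s^2a^{2s}\le2\eta^2a^4N(N-1)z^N,$$
where $z=(1+a^2)^2$. The count $N$ is binomial with parameters $n$ and $1/J$, so
$$E\{N(N-1)z^N\}=\frac{n(n-1)z^2}{J^2}\Big(1+\frac{z-1}J\Big)^{n-2}\lesssim\frac{n^2}{J^2}.$$
The total divergence is thus $O(\eta^2n^2\Delta^4/J)$. Take $\eta$ to be a small multiple of $\min\{1,J^{1/2}/(n\Delta^2)\}$, which is of order $\rho_n(\Delta)$ in this case, and apply (3.3).

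*The smoothing term.* Take $\eta=0$ and $\gamma_0=2\Delta_0\varphi$, decreasing $\Delta_0$ so that $\|\gamma_0\|_{C^\beta}\le1/48$. Choose $z_0$ with $\varphi(z_0)\neq0$, and let
$$\zeta_h(x)=\kappa_2h^\beta\varphi\{z_0+(x-x_0)/h\}.\tag{3.5}$$
For small $\kappa_2$ and $h$, both $\gamma_0$ and $\gamma_0+\zeta_h$ satisfy (3.1). Their divergence is $O(\kappa_2^2nh^{2\beta+d})$, and their values of $m(x_0)$ differ by a multiple of $h^\beta$. Take $h=n^{-1/(2\beta+d)}$. ∎

The bound $\min\{1,n^{-1/2}\Delta^{-1}\}$ also holds in the submodel of [16, Section 4], where $Y-m(X)$ is independent of $X$. Let $H$ be the uniform distribution function on $[1/4,3/4]$. Take $F(y;x)=M_\eta\{H(y-\Delta\varphi(x))\}$, and weight $G_T$ and $G_C$ by $1+\eta H$. By (2.2), the likelihood ratio of $\eta$ to $0$ is uniformly $1+O(\eta\Delta)$, while $m$ moves by at least $\eta/24$.

## 4. Independent truncation limits in a nonparametric regression model

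Assume Condition 3.1 with $\Delta\le1$. The records $(T_i,C_i)$ determine the truncation densities up to one scalar $\theta$. The covariate serves as an instrument for $\theta$. A substitute for the response is then constructed from $(T,C)$.

The sample is divided into a fixed number of blocks of size of order $n$, and each successive estimation uses a new block. Block means are denoted $\mathbb P_n$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Final estimators are projected on $[0,1]$ and are set to zero when undefined.

Let $Q$ be the population law of $X$, and write
$$\mathsf l=1_{\{T\le0\}},\quad\mathsf r=1_{\{C\ge1\}},\quad\pi=E(\mathsf{lr}),\quad g=\frac{f_T}{\Pr(T\le0)},\quad k=\frac{f_C}{\Pr(C\ge1)}.$$
Then $\pi\in[L^{-2},1]$, and $g,k$ take values in $[L^{-1},L^2]$. For a bounded function $W$ of $(T,C)$, define $[W](x)$ by
$$E\{W\zeta(X)\}=\pi\int[W]\,\zeta\,dQ\quad\text{for every bounded }\zeta.$$
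In products, $\phi$ stands for $\phi(T)$ and $\psi$ for $\psi(C)$, both functions vanishing outside $(0,1)$. Independence gives
$$\begin{gathered}
[\mathsf{lr}]=1,\qquad[\phi\mathsf r](x)=\int\phi g\,\bar F(\cdot;x),\qquad[\mathsf l\psi](x)=\int\psi k\,F(\cdot;x),\\
[\phi\psi](x)=\int\phi g\int\psi k\,F(\cdot;x)-\int\psi k\int\phi g\,F(\cdot;x).
\end{gathered}\tag{4.1}$$
The last formula holds when the support of $\phi$ lies to the left of that of $\psi$.

**Two cut points.** For $0<y<1$, consider
$$H_1(y)=P(T\le0,C\le y)=\pi\int_0^ykF,\qquad H_2(y)=P(T>y,C\ge1)=\pi\int_y^1g\bar F.$$
Both are at least $L^{-4}/8$ at a median of $Y$, because $F$ is $L$-Lipschitz. Also $H_1\le L^2F$ and $H_2\le L^2\bar F$.

Choose $y^*$ at which both empirical versions are at least $L^{-4}/12$. By the Dvoretzky–Kiefer–Wolfowitz inequality, outside an event of exponentially small probability such a point exists and $F(y^*)\in[2\kappa_3,1-2\kappa_3]$, where $\kappa_3=L^{-6}/48$. The exceptional event is negligible for the risks, and the rest of the argument is conditional on such a value of $y^*$.

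Put $y_1=y^*-\kappa_3/L$, $y_2=y^*+\kappa_3/L$ and
$$I_1=(0,y_1],\qquad I_2=(y_1,y_2],\qquad I_3=(y_2,1).$$
The only property of the cut points used below follows from the Lipschitz bound:
$$\int_{I_j}F\asymp\int_{I_j}\bar F\asymp1,\qquad j=1,2,3.\tag{4.2}$$

**The truncation densities.** Define
$$v_1=\int_{I_1}g\bar F,\qquad v_3=\int_{I_3}kF,\qquad\theta=\int_{I_3}k\bar F,\qquad w=\theta\int_{I_1}gF.$$
These numbers and $\pi$ belong to a known compact interval $\Theta\subset(0,\infty)$, which may be taken to contain $1$. Let $D_C=v_3\mathsf r-1_{I_3}(C)$ and $D_T=v_1\mathsf l-1_{I_1}(T)$. For $\phi$ supported in $I_1\cup I_2$ and $\psi$ supported in $I_2\cup I_3$, integration of (4.1) gives
$$E(\phi D_C)=\pi\theta\int\phi gF,\qquad E(D_T\psi)=\frac{\pi w}\theta\int\psi k\bar F.$$
In particular,
$$\pi v_1=E\{1_{I_1}(T)\mathsf r\},\qquad\pi v_3=E\{\mathsf l1_{I_3}(C)\},\qquad\pi w=E\{1_{I_1}(T)D_C\}.$$
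Thus $\pi,v_1,v_3,w$ have plug-in estimators, projected on $\Theta$, whose errors are $O(n^{-1/2})$ in $L^4$.

For a trial value $\tau\in\Theta$ of $\theta$, put
$$\omega_\tau=\frac1{\tau\bar F+\theta F},\qquad g_\tau=\frac g{\tau\omega_\tau},\qquad k_\tau=\frac k{\theta\omega_\tau}.$$
Then $g_\theta=g$ and $k_\theta=k$. For every $\tau$, these functions satisfy equations that do not involve $\theta$:
$$\int\phi g_\tau=\pi^{-1}E\{\phi(\mathsf r+D_C/\tau)\},\qquad\int\psi k_\tau=\pi^{-1}E\{(\mathsf l+\tau D_T/w)\psi\}.\tag{4.3}$$

Divide each $I_j$ into $\lceil n^{1/2}\rceil$ equal bins. The plug-in version of (4.3), applied to the indicators of the bins, defines histograms $\hat g_\tau$ on $I_1\cup I_2$ and $\hat k_\tau$ on $I_2\cup I_3$. Let $2\kappa_4>0$ be a known lower bound for all $g_\tau$ and $k_\tau$. Define the weights
$$\hat\phi_\tau=1/\max(\hat g_\tau,\kappa_4),\qquad\hat\psi_\tau=1/\max(\hat k_\tau,\kappa_4)$$
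on these two sets, and set them to zero elsewhere. For a function $f$, let $\|f\|_*$ be $(\int f^2)^{1/2}$ plus the sum of the oscillations of $f$ within the bins.

**Proposition 4.1.** *Uniformly in $\tau\in\Theta$ and in nonrandom $f$,*
$$\Big\|\int_{I_1\cup I_2}f\,(\hat\phi_\tau g-\tau\omega_\tau)\Big\|_2+\Big\|\int_{I_2\cup I_3}f\,(\hat\psi_\tau k-\theta\omega_\tau)\Big\|_2\lesssim n^{-1/2}\|f\|_*.$$

*Proof.* The first integral equals $\int f_1(\hat\phi_\tau g_\tau-1)$, where $f_1=\tau\omega_\tau f$. Since $\omega_\tau$ is bounded and Lipschitz, $\|f_1\|_*\lesssim\|f\|_*$.

Let $g^\flat$ be the step function of the bin averages of $g_\tau$. The weight $\hat\phi_\tau$ is bounded and constant on each bin. Replacing $g_\tau$ by $g^\flat$ therefore changes the integral by $O(n^{-1/2}\|f\|_*)$. Since $g^\flat\ge2\kappa_4$,
$$\hat\phi_\tau g^\flat-1=-(\hat g_\tau-g^\flat)/g^\flat+O\{(\hat g_\tau-g^\flat)^2\},\tag{4.4}$$
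with a nonrandom constant.

The function $\hat g_\tau$ is a linear combination of two ordinary histograms of $T$, which count the records with $C\ge1$ and those with $C\in I_3$. Its coefficients are bounded and have $L^4$ errors $O(n^{-1/2})$. Each histogram has a bounded mean. Its integral against $f_1/g^\flat$ is an empirical mean with variance $O(n^{-1}\int f^2)$. This bounds the contribution of the linear term in (4.4).

Each bin count is binomial with mean $O(n^{1/2})$, so $E(\hat g_\tau-g^\flat)^4\lesssim n^{-1}$ at every point. By Minkowski's inequality, the quadratic term contributes $O(n^{-1/2}\int|f|)$. The proof for $\hat\psi_\tau$ is the same. ∎

**A linear equation for $\theta$.** Take $\tau=1$ and write $\omega=\omega_1$. For an interval $A$ contained in some $I_j$, set $\phi_A=1_A/g_1$, $\psi_A=1_A/k_1$ and
$$U_A(x)=\int_A\omega F(\cdot;x),\qquad p_A=\int_A\omega\bar F,\qquad q_A=\theta\int_A\omega F=|A|-p_A.$$
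For $A$ to the left of $A'$, (4.1) becomes
$$[\phi_A\mathsf r]=\int_A\omega-U_A,\qquad[\mathsf l\psi_A]=\theta U_A,\qquad[\phi_A\psi_{A'}]=(\theta p_A+q_A)U_{A'}-(\theta p_{A'}+q_{A'})U_A.$$

With the subscript $2$ standing for $I_2$, define
$$\begin{array}{lll}
A\subset I_1:&V_A=-\phi_A\mathsf r,&W_A=p_2^{-1}(p_A\mathsf l\psi_2-q_A\phi_2\mathsf r+q_2\phi_A\mathsf r-\phi_A\psi_2);\\[3pt]
A\subset I_2:&V_A=-\phi_A\mathsf r,&W_A=\mathsf l\psi_A;\\[3pt]
A\subset I_3:&W_A=\mathsf l\psi_A,&V_A=q_2^{-1}(\phi_2\psi_A-p_2\mathsf l\psi_A+p_A\mathsf l\psi_2-q_A\phi_2\mathsf r).
\end{array}$$
Substitution shows that $[V_A]-U_A$ and $[W_A]-\theta U_A$ are constant in $x$ in all three cases. Center these variables by subtracting $\pi^{-1}E(V_A)\mathsf{lr}$ and $\pi^{-1}E(W_A)\mathsf{lr}$, and keep the same names. With $U_A^\circ=U_A-\int U_A\,dQ$, this gives
$$[V_A]=U_A^\circ,\qquad[W_A]=\theta U_A^\circ.$$
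Hence $E(W_A-\theta V_A\mid X)=0$, which is a linear instrumental-variable equation.

Observable versions $\hat V_A,\hat W_A$ are obtained by successive substitutions:

1. Replace $1/g_1$ and $1/k_1$ by $\hat\phi_1$ and $\hat\psi_1$.
2. Estimate $p_A=E(\phi_A\mathsf r)/\pi$ for $A\subset I_1\cup I_2$, and $q_A=E(\mathsf l\psi_A)/\pi$ for $A\subset I_3$. Obtain the other coefficient from $p_A+q_A=|A|$. Truncate $\hat p_2,\hat q_2$ at the positive lower bounds supplied by (4.2).
3. Estimate the centering constants by block means.

All these quantities are bounded. The functions $1_A$, $1_AF$ and $1_AF(\cdot;x)$ have uniformly bounded variation, so Proposition 4.1 applies to every integral in (4.1) and to the biases of the estimated coefficients. Uniformly in $A$ and $x$,
$$\big\|[\hat V_A](x)-U_A^\circ(x)\big\|_2+\big\|[\hat W_A](x)-\theta U_A^\circ(x)\big\|_2\lesssim n^{-1/2}.\tag{4.5}$$

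A single interval $A$ may be uninformative, so a family of intervals is used. For $y\in I_j$, let $A(y)=I_j\cap(0,y]$. Regard
$$U=\big(y\mapsto U_{A(y)};\ U_{I_1},U_{I_2},U_{I_3}\big)$$
as an element of $\mathcal H=L^2(0,1)\oplus\mathbb R^3$, and do the same for $U^\circ,\hat V,\hat W$.

Divide $[0,1]^d$ into $J$ equal cubes $B_j$, where now $J^{1/d}=\lceil\kappa_5\Delta^{-1/\beta}\rceil$. From three new blocks, compute the following elements of $\mathcal H^J$:
$$\mathbf V=\big(J^{1/2}\mathbb P_n\{\hat V1_{B_j}(X)\}\big)_{j\le J},$$
a second copy $\mathbf V'$, and the analogous vector $\mathbf W$ based on $\hat W$. Let $\hat\theta$ be the projection on $\Theta$ of
$$\langle\mathbf W,\mathbf V'\rangle/\langle\mathbf V,\mathbf V'\rangle,$$
with $\hat\theta=1$ if the denominator vanishes. This is a split-sample instrumental-variable estimator in the sense of [1]. The factor $J^{1/2}$ in its error is familiar from the theory of many weak instruments [14].

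**Proposition 4.2.** *If the constant $\kappa_5$ is large enough, then $E|\hat\theta-\theta|\lesssim\rho_n(\Delta)$, uniformly over $\mathcal P(\Delta)$.*

*Proof.* Let $\Pi$ denote averaging over the cubes under $Q$, and let $\sigma^2=\operatorname{var}m(X)\ge\Delta^2$. The first step is the bound
$$\|m-\Pi m\|_{L^2(Q)}\le\sigma/2,\tag{4.6}$$
of a type used in goodness-of-fit testing [12, 2]. For $\beta\le1$, it follows directly from C3.

For $\beta>1$, use an auxiliary partition into cubes of side $s\asymp\Delta^{1/\beta}$. On each cube, $m-\mu_Y$ differs from a Taylor polynomial by $O(s^\beta)$, and their gradients differ by $O(s^{\beta-1})$. The equivalence of norms on polynomials of bounded degree gives
$$\|\nabla m\|_{L^2}\lesssim s^{-1}(\sigma+s^\beta)\lesssim\sigma\Delta^{-1/\beta}.$$
By C2 and Poincaré's inequality on the $B_j$, the left side of (4.6) is $O(\sigma/\kappa_5)$. This proves (4.6), and hence $\|\Pi m-\mu_Y\|_{L^2(Q)}\ge\Delta/2$.

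Next, $1/\omega=1+(\theta-1)F$. With $y_3=1$, integration by parts gives
$$1-m(x)=\sum_{j=1}^3\frac{U_{I_j}(x)}{\omega(y_j)}-(\theta-1)\int_0^1U_{A(y)}(x)f_Y(y)\,dy.$$
Thus $\mu_Y-m(x)$ is a linear functional of $U^\circ(x)$ with norm $O(1)$. Since $Q(B_j)\asymp1/J$, the vector
$$\mathbf z=\Big(J^{1/2}\pi\int_{B_j}U^\circ\,dQ\Big)_{j\le J}$$
satisfies $\|\mathbf z\|\gtrsim\|\Pi m-\mu_Y\|_{L^2(Q)}\gtrsim\Delta$.

Condition on the blocks that define $\hat V$ and $\hat W$, and separate conditional means from centered errors:
$$\mathbf V=\mathbf z+e+\xi,\qquad\mathbf V'=\mathbf z+e+\xi',\qquad\mathbf W=\theta\mathbf z+e''+\xi''.$$
By (4.5) and Jensen's inequality, $E\|e\|^2+E\|e''\|^2\lesssim1/n$.

The errors $\xi,\xi',\xi''$ are conditionally independent. The variables $\hat V,\hat W$ are bounded in $\mathcal H$, and $P(X\in B_j)\lesssim1/J$. Each error therefore satisfies, conditionally,
$$E\|\xi\|^2\lesssim J/n,\qquad E\langle\xi,\mathbf v\rangle^2\lesssim\|\mathbf v\|^2/n\quad(\mathbf v\in\mathcal H^J).$$
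In particular, the inner product of two distinct errors has second moment $O(J/n^2)$. Put
$$D=\big|\langle\mathbf V,\mathbf V'\rangle-\|\mathbf z\|^2\big|+\big|\langle\mathbf W,\mathbf V'\rangle-\theta\|\mathbf z\|^2\big|.$$
Expanding the inner products gives $ED\lesssim\|\mathbf z\|n^{-1/2}+J^{1/2}/n$.

Finally, $|\hat\theta-\theta|\lesssim\min\{1,D/\|\mathbf z\|^2\}$. This follows from the ratio when $D\le\|\mathbf z\|^2/2$, and from the boundedness of $\Theta$ otherwise. Take expectations and use $J\asymp\Delta^{-d/\beta}$. ∎

**A substitute for the response.** From a new block, compute $\hat\phi=\hat\phi_{\hat\theta}$ and $\hat\psi=\hat\psi_{\hat\theta}$. Both $\tau\omega_\tau$ and $\theta\omega_\tau$ equal $1+O(|\tau-\theta|)$. Conditionally on $\hat\theta$, Proposition 4.1 gives
$$\Big\|\int_{I_1\cup I_2}f(\hat\phi g-1)\Big\|_2+\Big\|\int_{I_2\cup I_3}f(\hat\psi k-1)\Big\|_2\lesssim n^{-1/2}\|f\|_*+|\hat\theta-\theta|\int|f|.\tag{4.7}$$

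Define the bounded variable
$$Z=(\hat\phi1_{I_1})(T)\,\mathsf r+(1-y_1)\,\mathsf{lr}-\mathsf l\,\hat\psi(C).$$
The regression function has the matching decomposition
$$m(x)=\int_{I_1}\bar F(\cdot;x)+1-y_1-\int_{I_2\cup I_3}F(\cdot;x).$$
Since $\rho_n(\Delta)\ge n^{-1/2}$, formulas (4.1) and (4.7) and Proposition 4.2 give, uniformly in $x$,
$$E\big|[Z](x)-m(x)\big|\lesssim\rho_n(\Delta).\tag{4.8}$$

It remains to smooth $Z$ by a local polynomial. Let $B$ be the cube of side $h$ centered at $x_0$. Let $\mathbf p(x)$ be the vector of monomials of degree at most $\ell$ in $(x-x_0)/h$, starting with $1$ and multiplied by $1_B(x)$. On a last block, compute
$$\hat\Sigma=h^{-d}\,\mathbb P_n\{\mathbf p(X)\mathbf p(X)^\top\mathsf{lr}\},\qquad\hat{\mathbf s}=h^{-d}\,\mathbb P_n\{\mathbf p(X)Z\}.$$
The eigenvalues of $E\hat\Sigma=\pi h^{-d}\int\mathbf p\mathbf p^\top dQ$ exceed a known constant $2\kappa_6>0$. Let $\mathcal L_h(Z)$ be the first coordinate of $\hat\Sigma^{-1}\hat{\mathbf s}$ if the eigenvalues of $\hat\Sigma$ exceed $\kappa_6$, and zero otherwise.

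**Proposition 4.3.** *Let $Z$ be any fixed bounded function of $(T,C)$ such that $[Z]=f+e$ and $[Z^2]\le s^2$, where $\|f\|_{C^\beta}\le L$ and $s\ge1$. For small $h$,*
$$\|\mathcal L_h(Z)-f(x_0)\|_2\lesssim h^\beta+s(nh^d)^{-1/2}+h^{-d}\int_B|e|.$$

*Proof.* Let $\mathbf p^\top\mathbf t$ be the Taylor polynomial of $f$ at $x_0$ on $B$. The vector $\hat{\mathbf s}-\hat\Sigma\mathbf t$ has mean
$$\pi h^{-d}\int\mathbf p\,(f-\mathbf p^\top\mathbf t+e)\,dQ=O\Big(h^\beta+h^{-d}\int_B|e|\Big)$$
and variance $O\{s^2/(nh^d)\}$. By Chebyshev's inequality, the eigenvalue requirement fails with probability $O\{1/(nh^d)\}$, and in that case the error is at most $L$. ∎

**Theorem 4.1.** *Over the class defined by Condition 3.1, uniformly in $0<\Delta\le\Delta_0$,*
$$R_n(\mu_Y,\mathcal P(\Delta))\asymp\rho_n(\Delta),\qquad R_n(m(x_0),\mathcal P(\Delta))\asymp n^{-\beta/(2\beta+d)}+\rho_n(\Delta).$$

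*Proof.* The lower bounds are Proposition 3.1. By (4.8), the estimator $\mathbb P_nZ/\hat\pi$ attains the first rate. For the second, take $\mathcal L_h(Z)$ with $h=n^{-1/(2\beta+d)}$. Apply Proposition 4.3 conditionally on the earlier blocks, and then (4.8). ∎

For fixed $\Delta$, the mean is estimated at the rate $n^{-1/2}$, and the regression function at Stone's optimal rate for complete data [18]. For a sequence $\Delta_n\le\Delta_0$, uniformly consistent estimation of either parameter is possible if and only if $\Delta_nn^{2\beta/(4\beta+d)}\to\infty$.

## 5. Conditional distribution function and quantiles

Fix $y_0$ and $u$ in $(0,1)$, and let $y_u$ be the conditional quantile defined by $F(y_u;x_0)=u$. Let $\mathcal P'(\Delta)$ be the subclass of $\mathcal P(\Delta)$ that satisfies the following condition.

**Condition 5.1.** For every $x$, the function $F(\cdot;x)$ has a density on $(0,1)$ with values in $[1/L,L]$. For every $y$, $\|F(y;\cdot)\|_{C^\beta}\le L$.

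If $Y$ were recorded, the records with $\mathsf{lr}=1$ would form an untruncated sample, and $F(y_0;x_0)$ would be estimable at the rate $n^{-\beta/(2\beta+d)}$. Without $Y$, this rate is lost. The logarithm below comes from short intervals, as it does for interval censoring without truncation or covariates. The weights in the upper bound adapt those of Birgé [5], and the local perturbation adapts the one in [10].

**Theorem 5.1.** *Uniformly in $0<\Delta\le\Delta_0$,*
$$R_n(F(y_0;x_0),\mathcal P'(\Delta))\asymp R_n(y_u,\mathcal P'(\Delta))\asymp(n\log n)^{-\beta/(3\beta+d)}+\rho_n(\Delta).$$

*Proof.* Put $b=(n\log n)^{-\beta/(3\beta+d)}$ and $h=b^{1/\beta}$. Then $nh^db^3\log n=1$ and $nb^3\to\infty$.

*Lower bound.* The models (3.2) satisfy Condition 5.1. In the two cases that give the term $\rho_n(\Delta)$ in Proposition 3.1, $F(\cdot;x_0)=M_\eta$. Its value at $y_0$ and its $u$-quantile both move by an amount of order $\eta$. This gives the term $\rho_n(\Delta)$ here.

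For the other term, start from $\eta=0$ and $\gamma=\gamma_0$. Add $\zeta_h(x)\chi(y)$ to $F(y;x)$, where $\zeta_h$ is given by (3.5) and $\chi(y)=(1-|y-y_0|/b)_+$. For small $\kappa_2$ and large $n$, the new model belongs to $\mathcal P'(\Delta)$. Its $P_0$-density differs from the original one by
$$\zeta_h(x)\{\chi(c)-\chi(t)\}/(c-t).$$
The function $\{\chi(c)-\chi(t)\}^2/(c-t)$ is at most $\min\{b^{-1},(c-t)^{-1}\}$, and it vanishes unless $t$ or $c$ lies within $b$ of $y_0$. The divergence between the two samples is therefore at most a constant times
$$n\kappa_2^2b^2h^d\iint_{t<c}\frac{\{\chi(c)-\chi(t)\}^2}{c-t}\,dG_T(t)\,dG_C(c)\lesssim\kappa_2^2nh^db^3\log(1/b)\lesssim\kappa_2^2.$$
The values of $F(y_0;x_0)$ differ by a multiple of $b$. For the quantile, center $\chi$ at the $u$-quantile of the original $F(\cdot;x_0)$. The densities are bounded, so the quantile also moves by at least a multiple of $b$.

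*Upper bound.* Choose a compact interval $K\subset(0,1)$ containing $y_0$ and $[u/L,1-(1-u)/L]$. Then $y_u\in K$. Fix cut points with $K\subset(y_1,y_2)$ and $0<y_1<y_2<1$. Condition 5.1 implies (4.2), so the construction of Section 4 applies.

For $y\in K$, let $A\subset[y-2b,y]$ be an interval that is a union of bins and has length at least $b$. Let $\lambda$ be the probability density on $[y+b^{1/2},1)$ of the form $\lambda(c)=\lambda_0/(c-y)$, so that $\lambda_0\asymp1/\log n$. Define
$$Z_y=\big\{\mathsf l-|A|^{-1}(\hat\phi1_A)(T)\big\}\,(\lambda\hat\psi)(C).$$
With the exact weights $1/g$ and $1/k$, formula (4.1) would give
$$[Z_y](x)=|A|^{-1}\int_AF(\cdot;x)=F(y;x)+O(b).$$

The error due to the weights involves the functions $1_A/|A|$ and $\lambda$, and their products with $F(\cdot;x)$. Each has $\int|f|\le1$ and $\|f\|_*\lesssim b^{-1/2}$. Since $(nb)^{-1/2}\lesssim b$, (4.7) gives, conditionally on $\hat\theta$,
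$$\big\|[Z_y](x)-F(y;x)\big\|_2\lesssim\delta,\qquad\text{where }\delta=b+|\hat\theta-\theta|.$$
The bound on the conditional densities also gives
$$[Z_y^2]\lesssim\int\lambda^2+b^{-1}\int\lambda^2(c)(c-y+2b)\,dc\lesssim(b\log n)^{-1}.$$
By Proposition 4.3, the estimator $\hat F(y)=\mathcal L_h(Z_y)$ has conditional $L^2$ error $O(\delta)$, uniformly in $y\in K$. Proposition 4.2 gives $E\delta\lesssim b+\rho_n(\Delta)$, which proves the bound for $F(y_0;x_0)$.

For the quantile, invert by rearrangement as in [7]:
$$\hat y_u=\min K+\int_K1_{\{\hat F(y)<u\}}\,dy.$$
The integrand can differ from $1_{\{y<y_u\}}$ only if $|\hat F(y)-F(y;x_0)|\ge|y-y_u|/L$. By Chebyshev's inequality,
$$E\big(|\hat y_u-y_u|\,\big|\,\hat\theta\big)\lesssim\int_K\min\Big\{1,\frac{\delta^2}{(y-y_u)^2}\Big\}\,dy\lesssim\delta.$$
Taking expectations completes the proof. ∎

For $d=1$, $\beta=2$ and fixed $\Delta$, deleting the responses leaves the rate $n^{-2/5}$ for the conditional mean over this class. The best rate for the conditional median is $(n\log n)^{-2/7}$.
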